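# Lower Bounds for Selecting the Kernel of a Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a kernel is chosen from a family and then used to train a hard-margin SVM on $m$ fresh examples. We ask how many examples are needed to choose nearly the best kernel, at constant accuracy and for a worst-case distribution. For learning a *classifier*, Srebro and Ben-David showed that the dimensionality of the family enters additively. We show that for learning the *kernel* it enters **multiplicatively**. For convex combinations of $k$ base kernels, $\mathcal O(m+k\log m)$ examples give a classifier nearly as good as the SVM with the best kernel. Finding such a kernel can require $\Omega(km^2/\log m)$ examples, provided $k\ge2$ and $\log k$ is at most a small multiple of $m/\log m$. Selecting only the width of a Gaussian kernel requires $\Omega(m^2/\log m)$ examples when the input dimension is a large enough multiple of $m$. Both bounds are tight up to logarithmic factors, and both use very small margins. We also construct families of pseudodimension at most $d$ in which every kernel has margin $\gamma$, yet selection for $m$ of order $1/\gamma^2$ requires $\Omega(d/\gamma^2)$ examples.

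## 1 Introduction

The number of examples a support vector machine (SVM) needs depends on its kernel, and a good kernel is seldom known in advance. Srebro and Ben-David [1] bounded the cost of searching for one. If the kernel comes from a family of pseudodimension $d$, then $\tilde{\mathcal O}(d+1/\gamma^2)$ examples suffice to learn a classifier with margin $\gamma$. Earlier bounds had multiplied the two terms.

In this paper we examine two ways of strengthening this additive law. First, $1/\gamma^2$ is only an upper estimate of what the best kernel needs, and one would like to replace it by the actual sample size $m$. Second, one would like the search to return a good kernel, which can be kept and used again. For common kernel families, we show that the first strengthening is possible but the two together are not.

### 1.1 Selecting the Kernel

Let $e_m(K)$ be the expected error of the hard-margin SVM with kernel $K$, trained on $m$ random examples. As in [1], the SVM has no bias term. Given a family $\mathcal K$ and $n$ examples, there are two tasks:

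- **Learning a classifier:** find a predictor whose error is close to $\inf_{K\in\mathcal K}e_m(K)$.
- **Selecting a kernel:** find $\hat K\in\mathcal K$ for which $e_m(\hat K)$ is close to $\inf_{K\in\mathcal K}e_m(K)$.

The second task arises whenever a kernel is tuned once, for example by cross-validation, and later used on new data from the same source.

We consider three families from [1]. The family $\mathcal K_{\rm convex}$ consists of the convex combinations of $k$ base kernels. The family $\mathcal K_{\rm linear}$ consists of their positive semi-definite combinations with coefficients summing to one. Both have pseudodimension at most $k$. The spherical Gaussian kernels
$$\mathcal K^\ell_{\rm sph}=\{(x,x')\mapsto e^{-\mu\|x-x'\|^2}\mid\mu>0\},\qquad x,x'\in\mathbb R^\ell,$$
have pseudodimension one.

### 1.2 Bounds for Kernel Selection—Previous Work

The bounds of Lanckriet *et al.* [2], Srebro and Ben-David [1], Ying and Campbell [3] and Cortes *et al.* [4] control the error of a classifier through its margin. Pentina and Ben-David [5] learn a kernel for use on future tasks, and also judge it by margin error. None of these compares kernels by the error that the SVM attains with them.

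Gupta and Roughgarden [6] study the selection of an algorithm from independent problem instances. Balcan *et al.* [7, 8] apply this approach to regularization parameters by enumerating active sets, and our upper bounds follow their method. Lower bounds are known in that model, including one for a Gaussian width in graph-based learning [8, 9]. They allow an arbitrary distribution over entire data sets. Here all examples come from one distribution, so $n$ examples contain $\binom nm$ legitimate training sets, and resampling might be expected to save a great deal.

Luo and Barber [10] show that the expected error of a *black-box* algorithm cannot be tested unless $n$ is many times larger than $m$. In our problem the algorithm is a known convex program. We know of no earlier lower bound for it that is multiplicative in $d$ and $m$, or superlinear in $m$.

### 1.3 New, Multiplicative, Lower Bounds

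The table gives worst-case sample sizes for a fixed small excess error. Here and below, $c$ and $C$ are positive absolute constants whose values may change between occurrences.

| Family | Classifier, upper bound | Kernel, lower bound | Kernel, upper bound |
|---|---|---|---|
| $\mathcal K_{\rm convex}$, $\mathcal K_{\rm linear}$ | $m+k\log m$ | $km^2/\log m$ | $km^2$ |
| $\mathcal K^\ell_{\rm sph}$ | $m\log m$ | $m^2/\log m$ | $m^2\log m$ |
| Pseudodimension $d$, margin $\gamma$ | $m+d\log\frac1\gamma$ | $dm\log\frac1\gamma$ | $dm\log\frac1\gamma$ |

The upper bounds are Theorem 1. The restrictions are as follows.

- The first lower bound is for suitable base kernels, with $k\ge2$ and $\log k\le cm/\log m$ (Theorem 3).
- The second is for $\ell\ge Cm$ (Theorem 4).
- In the third row, kernels are bounded by one, and the competing kernel is charged for predictions of low margin (Definition 1). The row holds for $d\ge2$ and $C\log(dm)\le\log\frac1\gamma\le cm/\log m$. Its lower bound is attained by convex combinations (Theorem 3).

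In each lower bound the best kernel has expected error at most $0.1$, while the selected kernel has expected error at least $0.9$. This holds for every selection rule, even one that knows the label of every point.

A product also appears when all kernels have the same margin $\gamma$. For $m$ of order $1/\gamma^2$, selection can require $\Omega(d/\gamma^2)$ examples (Theorem 2). This is the multiplicative behavior that [1] ruled out for classification.

### 1.4 Plan of Attack

We use distributions with rare examples, called *keys*, of total probability about $1/m$. Each key reveals one entry of a hidden table. The SVM generalizes only if its kernel agrees with a key in its training set. A good kernel must therefore agree with most of the table, and observing each entry costs about $m$ examples (Section 4).

We then store a large table in few parameters. Each real parameter holds about $m/\log m$ digits, and a chain of margin constraints makes the SVM read the digit that a key names (Section 5). The chain computes a sawtooth function by repeated folding, an idea taken from neural network lower bounds [11, 12]. That an SVM solution can change exponentially often along a one-parameter path was shown by Gärtner *et al.* [13] for the regularization parameter.

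## 2 Preliminaries

**Notation:** We write $\|t\|_{\mathbb Z}$ for the distance from $t$ to the nearest integer. A kernel is *bounded by one* if $K(x,x)\le1$ for all $x$. The pseudodimension of a kernel family is its pseudodimension as a class of functions of pairs [1]. The error of a predictor $g$ is $\mathrm{err}(g)=\Pr(Yg(X)\le0)$. We make the usual measurability assumptions.

### 2.1 Support Vector Machines

Let $\phi$ be a feature map for $K$, and let $S=((x_i,y_i))_{i\le m}$ with $y_i\in\{\pm1\}$. Let $\bar\phi$ be the point of least norm in the convex hull of the vectors $y_i\phi(x_i)$. The SVM predictor is
$$g_{K,S}(x)=\langle\bar\phi,\phi(x)\rangle .$$
It is zero if $S$ is not separable. Otherwise $\|\bar\phi\|$ is the margin, and $g_{K,S}=F/\|F\|^2$, where $F$ is the predictor of least norm with $y_iF(x_i)\ge1$ for all $i$. The optimality conditions give
$$F=\sum_i\alpha_iy_iK(x_i,\cdot),\qquad\alpha_i\ge0,\qquad\sum_i\alpha_i=\|F\|^2,\tag{1}$$
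with $\alpha$ supported on tight constraints.

We will often specify a kernel by giving each point $x$ a linear *form* $\sum_ja_j(x)w_j$ in some variables $w_j$, together with a *cost* $\sum_jw_j^2/c_j$. The kernel is then $\sum_jc_ja_j(x)a_j(x')$, and $c_j=0$ forces $w_j=0$. If all labels are $+1$, then $F$ minimizes the cost subject to every form in $S$ being at least one. Such examples can be given balanced labels by negating the label and features of each example with probability one half.

### 2.2 Learning Curves and Selection Rules

**Definition 1.** *For a distribution $P$ and $\gamma\ge0$, let*
$$e^\gamma_m(K)=\Pr\big(Yg_{K,S}(X)\le\gamma^2\big),$$
*where $S\sim P^m$ and $(X,Y)\sim P$ are independent. We write $e_m=e^0_m$.*

The event in this definition does not occur if the SVM has margin greater than $\gamma$ on both $S$ and the test point. If $K$ is bounded by one and separates $P$ with margin $\gamma$, the leave-one-out bound gives $e_m(K)\le1/(\gamma^2(m+1))$ [14]. In this sense $m$ takes the place of $1/\gamma^2$.

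A *selection rule* is any map, possibly randomized, from samples to kernels in $\mathcal K$.

**Definition 2.** *A family $\mathcal K$ is* **$(n,\gamma)$-hard on $[m,M]$** *if there are finitely many distributions $P_\sigma$ and kernels $K_\sigma\in\mathcal K$ such that, for every integer $m'\in[m,M]$:*

1. *$e^\gamma_{m'}(K_\sigma)\le0.1$ under $P_\sigma$, for every $\sigma$;*
2. *for uniformly random $\sigma$, every selection rule that sees at most $n$ examples from $P_\sigma$ has $\mathbf E\,e_{m'}(\hat K)\ge0.9$.*

Taking $M>m$ expresses that the selected kernel still fails when it is given more training data than the best kernel needs.

## 3 Upper Bounds by Sample Splitting

In this section we analyze two simple rules. To learn a classifier, train every kernel on the first $m$ examples and validate on the rest. To select a kernel, cut the sample into disjoint *blocks* of $m$ training examples and one test example, and minimize the average test loss.

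**Theorem 1.** *Let $n>m\ge2$. In each case below there are rules using $n$ examples such that, for every distribution,*
$$\mathbf E\,\mathrm{err}(\hat g)\le\inf_Ke^\gamma_m(K)+C\sqrt{\frac{V_1}{n-m}},\qquad\mathbf E\,e_m(\hat K)\le\inf_Ke^\gamma_m(K)+C\sqrt{\frac{mV_2}{n}}.$$

*(a) $\mathcal K$ lies in the span of $k$ kernels, $\gamma=0$, $V_1=m+k\log m$ and $V_2=km$.*

*(b) $\mathcal K=\mathcal K^\ell_{\rm sph}$, $\gamma=0$ and $V_1=V_2=m\log m$.*

*(c) $\mathcal K$ is bounded by one and has pseudodimension at most $d$, where $d\ge1$. Here $0<\gamma\le1$ and $V_1=V_2=d\log(n/\gamma)$.*

We use two standard facts and two lemmas on how the SVM depends on its kernel.

**Fact 1 ([15, Section 3])** *Let $V\ge1$. Empirical risk minimization on $N$ independent observations has expected excess risk at most $C\sqrt{V/N}$ in either of two cases: the losses are binary with VC dimension at most $V$, or they lie in $[0,1]$ and have, on every sample, an $l_\infty$ net of radius $N^{-1/2}$ and size at most $e^V$.*

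**Fact 2 (Warren's bound, as in [16])** *For $q\ge k$, any $q$ polynomials of degree at most $m$ in $k$ variables realize at most $(8emq/k)^k$ sign vectors in $\{-1,0,1\}^q$.*

**Lemma 3.** *The sign of $g_{K,S}(x)$ is determined by the signs of at most $2^m(2m+2)$ polynomials in the kernel values. Each has degree at most $m$ and at most $(m+1)!$ monomials.*

*Proof.* For a nonempty $I\subseteq\{1,\dots,m\}$ with nonsingular Gram matrix $K_I$, let $F_I=\sum_{i\in I}(K_I^{-1}y_I)_iK(x_i,\cdot)$. Call $I$ *valid* if $y_i(K_I^{-1}y_I)_i\ge0$ for $i\in I$, and $y_jF_I(x_j)\ge1$ for all $j$. A valid $I$ satisfies the optimality conditions, so $F=F_I$. If $S$ is separable, Carathéodory's theorem for cones, applied to (1), gives a valid $I$.

By Cramer's rule, the validity of $I$ and the sign of $F_I(x)$ are determined by the signs of at most $2m+2$ determinants. Each has order at most $m+1$, with kernel values in at most $m$ columns. □

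**Lemma 4.** *Let $K,\tilde K$ be bounded by one and differ by at most $\zeta\le1$ on all pairs from $\{x_1,\dots,x_m,x\}$. Then $|g_{K,S}(x)-g_{\tilde K,S}(x)|\le3\sqrt\zeta$.*

*Proof.* Let $\tilde p$ be optimal convex weights for $\tilde K$, and put $v=\sum_i\tilde p_iy_i\phi(x_i)$ in the feature space of $K$. The squared norms of any convex combination under the two kernels differ by at most $\zeta$. Hence $\|v\|^2\le\|\bar\phi\|^2+2\zeta$. Since $\bar\phi$ is the least-norm point of a convex set containing $v$, we get $\|v-\bar\phi\|^2\le2\zeta$. Finally, $|\langle v,\phi(x)\rangle-g_{\tilde K,S}(x)|\le\zeta$. □

**Proof of Theorem 1:** For the classifier, apply Fact 1 to the $n-m$ validation points, conditionally on the training set $S$. The expectation over $S$ of the infimum over $K$ is at most the infimum of the expectations. For the kernel, apply Fact 1 to the $\lfloor n/(m+1)\rfloor\ge n/(3m)$ blocks. It remains to bound the complexity of the losses.

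(a) If $N\ge k$ blocks are shattered, Lemma 3 and Fact 2 give $2^N\le(Cm^22^mN/k)^k$. Hence $N=\mathcal O(km)$. For fixed $S$, each predictor is zero or a positive multiple of some $F_I$. The signs of $F_I$ at $N$ points are determined by $N+1$ polynomials. Shattering $N\ge k$ validation points thus requires $2^N\le1+2^m(CmN/k)^k$, so $N=\mathcal O(m+k\log m)$.

(b) As a function of $\mu$, each polynomial in Lemma 3 is a linear combination of at most $(m+1)!$ real exponentials. By Rolle's theorem it is identically zero or has fewer than $(m+1)!$ zeros. Shattering $N$ blocks or validation points requires $2^N\le CN2^mm\,(m+1)!$, so $N=\mathcal O(m\log m)$.

(c) Use the loss that is one for $yg\le0$, zero for $yg\ge\gamma^2$, and linear in between, and minimize it to within $1/n$. On the pairs from $n$ points, $\mathcal K$ has a $\zeta$-net of size at most $(Cn^2/\zeta)^d$ [17, Theorem 12.2]. Take $\zeta=\gamma^4/(9n)$. By Lemma 4 this gives a net of radius $n^{-1/2}$ for the losses. □

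## 4 Lower Bounds from Rare Examples

We now describe the distributions used in all our lower bounds. Their first application is the following.

**Theorem 2.** *Let $d\ge8$ and $C\le m\le1/(128\gamma^2)$. There is a family bounded by one, of pseudodimension at most $d$, that is $(cdm,0)$-hard on $[m,m]$. Every kernel in the family separates every $P_\sigma$ with margin $\gamma$.*

Fix $Q=256$. The domain has three kinds of points, each point with a fixed label:

- $G\ge1$ *frame* points;
- *keys* $(a,v)$, with an *address* $a\in\{1,\dots,T\}$ and a *value* $v\in\{0,\dots,Q-1\}$;
- $QM$ *bulk* points.

Let $\sigma\in\{0,\dots,Q-1\}^T$. The distribution $P_\sigma$ spreads mass $1/Q$ uniformly on the frame, mass $6/m$ uniformly on the keys $(a,\sigma_a)$, and the rest uniformly on the bulk. We assume
$$m\ge2QG\ln(QG),\qquad m\le m'\le M,\qquad n\le\frac{Tm}{6Q}.\tag{2}$$
A sample is *complete* if it contains the whole frame and at least one key. Its *leading key* is the key with the largest address. A bulk point outside the sample is *unseen*.

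**Lemma 5.** *Assume (2). Let $\hat K$ be selected from $n$ examples, let $S$ be a fresh sample of size $m'$, and let $X$ be a test point, all drawn from $P_\sigma$.*

*(a) For every $\sigma$, with probability at least $1-5/Q$, the sample $S$ is complete and $X$ is an unseen bulk point.*

*(b) Let $\sigma$ be uniform. For each kernel $K$ and address $a$, fix a set $A_{K,a}$ of at most $q$ values. Then $\Pr(\sigma_a\in A_{\hat K,a})\le(q+1)/Q$ for every $a$. The positions and addresses of the keys in $S$ are independent of $(\sigma,\hat K)$.*

*Proof.* (a) Some frame point is missing with probability at most $Ge^{-m/(QG)}\le1/Q$. There is no key with probability at most $e^{-6}<1/Q$. The test point is outside the bulk with probability $1/Q+6/m\le2/Q$. It is a bulk point of $S$ with probability at most $M/(QM)$.

(b) Generate each example by drawing a frame point, a bulk point or an address, and only then fill in the values from $\sigma$. These draws are independent of each other and of $\sigma$, which proves the last claim. Address $a$ occurs among the $n$ examples with probability at most $6n/(mT)\le1/Q$. Given that it does not, $\sigma_a$ is uniform and independent of $\hat K$. □

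**Proof of Theorem 2:** Take $T=\lfloor d/8\rfloor$, $G=1$, $M=m$ and all labels $+1$. For each table $\sigma'$, define $K_{\sigma'}$ by the cost
$$\frac{w_1^2+w_2^2}{2\gamma^2}+4\sum_x\omega_x^2,$$
with one variable $\omega_x$ for each bulk point. The frame point has form $w_1$. The key $(a,v)$ has form $w_2$ if it *matches*, meaning $v=\sigma'_a$, and form $w_1$ otherwise. The bulk point $x$ has form $2w_2-w_1+\omega_x$.

There are $Q^T\le2^d$ kernels, so the pseudodimension is at most $d$. Their diagonal values are at most $10\gamma^2+1/4\le1$. The choice $w_1=w_2=1$, $\omega=0$ makes every form equal to one at cost $1/\gamma^2$. This gives margin $\gamma$.

Let $S$ be complete. If it contains a matching key, this choice is the SVM solution, and it makes no errors. Lemma 5(a) then gives $e_m(K_\sigma)\le5/Q$.

If $S$ has no matching key, then $w_1=1$, $w_2=0$, with $\omega_x=2$ on $S$ and zero elsewhere, is feasible. It costs at most $1/(2\gamma^2)+16m$. The solution has $w_1\ge1$, so it has $w_2^2\le32m\gamma^2\le1/4$. Every unseen bulk point receives $2w_2-w_1\le0$ and is misclassified.

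By Lemma 5(b) with $q=1$, the expected number of keys in $S$ that match $\hat K$ is at most $6\cdot2/Q$. Hence $\mathbf E\,e_m(\hat K)\ge1-17/Q>0.9$. □

In the next section only the leading key will matter, which lets us treat all $m'\le M$ together.

**Lemma 6.** *Assume (2). Suppose there are kernels $K_\sigma\in\mathcal K$ and sets $A_{K,a}$ of at most three values with the following properties. For every $\sigma$, every complete sample $S$ of at most $M$ points from $P_\sigma$ with leading key $(a,v)$, and every unseen bulk point $(x,y)$:*

*(i) $yg_{K_\sigma,S}(x)>\gamma^2$;*

*(ii) $yg_{K,S}(x)\le0$ for every $K\in\mathcal K$ with $v\notin A_{K,a}$.*

*Then $\mathcal K$ is $(n,\gamma)$-hard on $[m,M]$.*

*Proof.* Lemma 5(a) gives $e^\gamma_{m'}(K_\sigma)\le5/Q$. Conditioning on the leading address and using both parts of Lemma 5 gives $\mathbf E\,e_{m'}(\hat K)\ge1-5/Q-4/Q$. □

## 5 Lower Bounds for Common Kernel Families

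In this section we verify the conditions of Lemma 6 for combinations of base kernels and for Gaussian kernels. We begin with the part that the two constructions share.

### 5.1 Preliminaries

**Storing the table.** Fix $k\ge2$ and $h\ge1$, and let $T=(k-1)h$. Identify each address $a$ with a pair $(j,l)$, where $1\le j<k$ and $1\le l\le h$. Define a point $\lambda^\sigma$ of the simplex in $\mathbb R^k$ by
$$k\lambda_j^\sigma=\sum_{l=1}^h\sigma_{(j,l)}Q^{-l}+\tfrac12Q^{-h}\qquad(j<k),$$
with $\lambda_k^\sigma$ taking the remaining weight. For $u\in\mathbb R^k$, write $s=\sum_ju_j$ and define the linear form
$$\Theta_{a,v}(u)=kQ^{l-1}u_j+\Big(akQ^h-\frac{v+1/2}{Q}\Big)s .$$
Let $D$ be the least integer with $2^{D-1}\ge(T+1)kQ^h$, so that $D=\mathcal O(h+\log k)$. Put $t_{a,v}=2^{1-D}\Theta_{a,v}$. We need three properties.

- **(P1)** On the simplex, $\Theta_{a,v}$ takes values in $(akQ^h-1,\;akQ^h+kQ^{h-1}]$. So $t_{a,v}$ lies in $[0,1]$ there, its coefficients lie in $[0,1]$, and a larger address always gives a larger value.
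- **(P2)** The fractional part of $kQ^{l-1}\lambda^\sigma_j$ lies between $\sigma_a/Q$ and $(\sigma_a+1)/Q$. So $\|\Theta_{a,\sigma_a}(\lambda^\sigma)\|_{\mathbb Z}\le1/(2Q)$.
- **(P3)** For $\lambda$ in the simplex, the set $A_{\lambda,a}=\{v:\|\Theta_{a,v}(\lambda)\|_{\mathbb Z}<3/(2Q)\}$ has at most three elements, since the $Q$ values of $\Theta_{a,v}(\lambda)$ are equally spaced modulo one.

**Reading a digit.** For $t\in[0,1]$, define
$$z_0^*=1+t,\qquad z_i^*=1+|z^*_{i-1}-1-2^{-i}|\quad(1\le i\le D).$$
By induction $0\le z_i^*-1\le2^{-i}$. The first $D-1$ steps preserve $\|2^{D-1}(z_i^*-1)\|_{\mathbb Z}$, and the last step gives
$$z_D^*=1+2^{1-D}\big(\tfrac12-\|2^{D-1}t\|_{\mathbb Z}\big).\tag{3}$$
Let $J(z)=\sum_{i=0}^D4^{-i}z_i^2$, and note that $J(z^*)\le16/3$. Minimizing $J$ under linear constraints carries out this recursion, even in the presence of small errors:

**Lemma 7.** *Suppose that $J(z)\le J(z^*)+\xi$, that $z_0\ge1+t-\xi$, and that $z_i\ge1+|z_{i-1}-1-2^{-i}|-\xi$ for $1\le i\le D$, where $\xi\ge0$. Then $|z_i-z_i^*|\le14\cdot4^D\xi$ for all $i$.*

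*Proof.* Let $\Delta_i=z_i-z_i^*$. Define slacks $\delta_0=\Delta_0$ and $\delta_i=z_i-1-|z_{i-1}-1-2^{-i}|$. Then $|\Delta_i-\delta_i|\le|\Delta_{i-1}|$, so $|\Delta_i|\le\sum_{j\le i}|\delta_j|$. Since $\delta_i\ge-\xi$ and $1\le z_i^*\le2$, we have $z_i^*\delta_i\ge|\delta_i|-3\xi$. By convexity of $J$,
$$\xi\ge2\sum_i4^{-i}z_i^*\Delta_i\ge2\sum_i4^{-i}\Big(|\delta_i|-3\xi-2\sum_{j<i}|\delta_j|\Big)\ge\frac23\sum_i4^{-i}|\delta_i|-8\xi .$$
Hence $\sum_i|\delta_i|\le14\cdot4^D\xi$. □

We will use the following linear forms in $(u,z)$:
$$\begin{aligned}
&\text{anchor:}&&s,\\
&\text{chain:}&&z_i\pm\big(z_{i-1}-(1+2^{-i})s\big)\qquad(1\le i\le D),\\
&\text{key }(a,v):&&z_0-t_{a,v}(u),\\
&\text{output:}&&\psi=z_D-\big(1+2^{1-D}(\tfrac12-\tfrac1Q)\big)s .
\end{aligned}\tag{4}$$
Given $\lambda$ in the simplex and a complete sample with leading key $(a,v)$, let $z^*$ correspond to $t=t_{a,v}(\lambda)$. By (P1), the anchor, the chain and all keys in the sample are at least one at $(\lambda,z^*)$. By (3), the output there is
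$$\psi^*=2^{1-D}\Big(\frac1Q-\|\Theta_{a,v}(\lambda)\|_{\mathbb Z}\Big).$$
So (P2) and the definition of $A_{\lambda,a}$ give
$$\psi^*\ge\frac{2^{-D}}Q\ \text{ if }\lambda=\lambda^\sigma,\qquad\psi^*\le-\frac{2^{-D}}Q\ \text{ if }v\notin A_{\lambda,a}.\tag{5}$$

### 5.2 Combinations of Base Kernels

**Theorem 3.** *Let $k\ge2$ and $M\ge m\ge2$, and let $h$ be an integer with $\log_2k\le h\le cm/\log m$. There are $k$ base kernels bounded by one for which $\mathcal K_{\rm convex}=\mathcal K_{\rm linear}$, and this family is $\big(ckmh,\;2^{-Ch}/\sqrt M\big)$-hard on $[m,M]$.*

The largest allowed $h$ gives the bound $km^2/\log m$. Taking $M=m$ and $h$ a small multiple of $\log(1/\gamma)$ gives the third row of the table in Section 1.3.

*Proof.* Let $\xi=8^{-D}/(30Q)$ and $\eta=\xi^2/24$. All labels are $+1$. The frame consists of the anchor and the chain. Thus $G=2D+1=\mathcal O(h)$, and the first condition in (2) holds. Keys have the forms (4), and the bulk point $x$ has form $\psi+\omega_x$. Define $K_\lambda$ by the cost
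$$\sum_{j=1}^k\frac{u_j^2}{\lambda_j}+\eta\Big(J(z)+\frac{\xi}{4M}\sum_x\omega_x^2\Big).$$
The kernel $K_\lambda$ is affine in $\lambda$, and the base kernels are its values at the vertices of the simplex. Add $k$ points of probability zero with forms $u_1,\dots,u_k$. Their diagonal values are $\lambda_1,\dots,\lambda_k$, so only convex combinations are positive semi-definite.

Fix $\lambda$ and a complete sample of at most $M$ points. The choice $(\lambda,z^*)$, with $\omega_x=2$ on the sample and zero elsewhere, is feasible. It costs at most
$$1+\eta(J(z^*)+\xi)\le1+6\eta .$$
Let $(u,z,\omega)$ be the SVM solution. The anchor gives $s\ge1$. Summing over the $j$ with $\lambda_j>0$ and using Cauchy–Schwarz,
$$\sum_j\frac{u_j^2}{\lambda_j}=2s-1+\sum_j\frac{(u_j-\lambda_j)^2}{\lambda_j}\ge1+\|u-\lambda\|_1^2 .$$
Therefore $\|u-\lambda\|_1\le\xi/2$ and $J(z)\le J(z^*)+\xi$.

Every coefficient of $u$ in (4) has absolute value at most two. So the chain and the leading key give the remaining hypotheses of Lemma 7. At an unseen bulk point $\omega_x=0$, and hence
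$$|F(x)-\psi^*|\le14\cdot4^D\xi+\xi\le\frac{2^{-D}}{2Q}.$$
By (5), $F(x)<0$ if $v\notin A_{\lambda,a}$, and $F(x)\ge2^{-D}/(2Q)$ if $\lambda=\lambda^\sigma$.

All diagonal values are at most some $B=2^{\mathcal O(D)}M$. Divide the kernels by $B$. This leaves $F$ unchanged and gives $\|F\|^2\le2B$. For $\lambda=\lambda^\sigma$ we obtain $g_{K_\lambda,S}(x)\ge2^{-\mathcal O(D)}/M$. Lemma 6 applies, with $T\ge kh/2$. □

### 5.3 Gaussian Kernels with a Learned Width

Here the kernels are given, and we can choose only the distributions.

**Theorem 4.** *For $M\ge m\ge C$ and $\ell\ge CM$, the family $\mathcal K^\ell_{\rm sph}$ is $(cm^2/\log m,\,0)$-hard on $[m,M]$.*

We place the chain in a tiny cluster, on which a Gaussian predictor is almost affine. A second cluster at distance one induces on it a slope proportional to $\rho=e^{-\mu}$. This slope plays the role of the mixing weight.

*Proof.* Use Section 5.1 with $k=2$ and $h=\lfloor cm/\log m\rfloor$, and write $u=(r,s-r)$. Let $\Gamma=2^{D+3}Q^{h+1}$. We will choose a small $\eta>0$, and then a small $\tau>0$.

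**The points.** Give the space of $w=(r,s,z)$ the Euclidean norm $\|w\|^2=r^2+s^2+\eta J(z)$. Identify each linear form with the vector $p$ that represents it. The *sites* are the origin and the standard basis $E_0,\dots,E_{QM}$ of $\mathbb R^{QM+1}$. Placing $p$ at site $E$ means taking the input point $(E,\tau p)$. The total dimension is $QM+D+4\le CM$.

- At the origin, place the form $0$ with label $-1$ and the form $2r$ with label $+1$.
- At $E_0$, place $-s$ with label $-1$, and the anchor, chain and keys with label $+1$.
- At each $E_j$ with $j\ge1$, place $\Gamma\psi$ with label $+1$. These are the bulk points.

The frame consists of the $2D+4$ points that are neither keys nor bulk, so the first condition in (2) holds. Fix a complete sample with leading key $(a,v)$. All estimates below are uniform over such samples.

**The case $\mu\le1/\tau$.** Put $\kappa^2=2\mu\tau^2\le2\tau$ and $\lambda=(\rho,1-\rho)$. We write $o(1)$ for quantities that tend to zero with $\tau$, uniformly in $\mu\le1/\tau$, when all other parameters are fixed.

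The kernel is the product of a kernel on sites and a kernel on forms. For orthonormal vectors $f,f_0,f_1,\dots$, the first has feature map $0\mapsto f$ and $E_j\mapsto\rho f+\sqrt{1-\rho^2}f_j$. Expanding $e^{\kappa^2\langle p,p'\rangle}$ shows that the second has feature map
$$p\mapsto\chi(p)\,\big(1,\kappa p,R(p)\big),\qquad\chi(p)=e^{-\kappa^2\|p\|^2/2},\qquad\|R(p)\|=\mathcal O(\kappa^2).$$
A weight vector is thus a tuple $(W,W_0,W_1,\dots)$. It acts as $W$ at the origin and as $\rho W+\sqrt{1-\rho^2}W_j$ at $E_j$. If $\kappa\|F\|$ is bounded, then on our points
$$F(0,\tau p)=\chi(p)\big(\bar b+\langle\bar w,p\rangle+o(1)\big),\qquad F(E_0,\tau p)=\chi(p)\big(b+\langle w,p\rangle+o(1)\big).$$
Here $(\bar b,\bar w/\kappa)$ and $(b,w/\kappa)$ are the first two components of the weights acting at these two sites. Write $\bar w=(\bar r,\bar s,\bar z)$ and $w=(r,s,z)$. An orthonormal coordinate with value $\bar\theta$ in $\bar w$ and $\theta$ in $w$ contributes
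$$\bar\theta^2+\frac{(\theta-\rho\bar\theta)^2}{1-\rho^2}=\theta^2+\frac{(\bar\theta-\rho\theta)^2}{1-\rho^2}\tag{6}$$
to $\kappa^2(\|W\|^2+\|W_0\|^2)$.

We first exhibit a feasible predictor, with no $R$ components. Take $\bar w=(1,\rho,\rho z^*)$, $w=(\rho,1,z^*)$, $\bar b=-1$ and $b=0$. Give each $W_j$ with $j\ge1$ only a constant component, chosen to make the value at the bulk point equal to $\chi$. By (6), the slopes contribute $2+\eta J(z^*)$ to $\kappa^2\|F\|^2$. The constant components contribute $o(1)$, because
$$\frac{\kappa^2}{1-\rho^2}=\frac{2\mu\tau^2}{1-e^{-2\mu}}\le\tau^2(1+2\mu).$$
Multiplying by $1+o(1)$ compensates for $\chi$ and makes the predictor feasible.

The SVM solution therefore has $\kappa^2\|F\|^2\le2+\eta J(z^*)+o(1)$. For this solution, (6) gives
$$\bar r^2+(r-\rho\bar r)^2+s^2+(\bar s-\rho s)^2+\eta J(z)+\eta J(\bar z-\rho z)\le2+\eta J(z^*)+o(1).\tag{7}$$
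Up to $o(1)$, the two points at the origin and the points $\pm s$ give
$$\bar b\le-1,\qquad\bar b+2\bar r\ge1,\qquad s\ge1+|b|.$$
In particular $\bar r,s\ge1-o(1)$. It follows from (7) that, for small $\tau$, each of
$$\bar r-1,\quad s-1,\quad b,\quad\bar b+1,\quad r-\rho,\quad\bar s-\rho$$
is at most $C\sqrt\eta$ in absolute value. It also follows that $J(z)+J(\bar z-\rho z)\le J(z^*)+o(1)$.

The chain and the leading key now satisfy Lemma 7 with $\xi=C\sqrt\eta$. So $|z_i-z_i^*|\le C4^D\sqrt\eta$ for all $i$, and consequently $J(\bar z-\rho z)\le C4^D\sqrt\eta$. Hence
$$|\psi(\bar w)-\rho\psi^*|\le C4^D\eta^{1/4}.$$

At an unseen bulk point, located at $E_j$, we have $W_j=0$. The prediction there has the sign of $\bar b+\Gamma\psi(\bar w)+o(1)$. Choose $\eta$, and then $\tau$, so that this quantity is within $1/2$ of $\Gamma\rho\psi^*-1$. By (5), the prediction is negative if $v\notin A_{\lambda,a}$.

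Let $K_\sigma$ be the Gaussian kernel with $\rho=\lambda_1^\sigma$. Since $Q^{-h}/4\le\lambda_1^\sigma<1/2$, its parameter satisfies $0<\mu\le1/\tau$ for small $\tau$. For this kernel (5) gives $\Gamma\rho\psi^*\ge2$, so the prediction is positive.

**The case $\mu>1/\tau$.** We show that every unseen bulk point is misclassified, so that $A_{K,a}$ can be taken empty.

Consider the Gram matrix of all the distinct points of the construction. At $\mu=1$ its determinant is an entire function of $\tau$, positive for $\tau>0$. Its entries are bounded, so its least eigenvalue is at least a fixed power of $\tau$ when $\tau$ is small. Increasing $\mu$ multiplies the matrix entrywise by a positive semi-definite matrix with unit diagonal. By the Schur product theorem, this cannot decrease the least eigenvalue. Comparing $F$ with the interpolant of the labels and using (1), we get
$$\sum_i\alpha_i=\|F\|^2\le\tau^{-L}$$
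for some $L$ independent of $\tau$ and $\mu$.

Let $x=(E_j,\tau p)$ be an unseen bulk point, and let $x^-=(0,0)$. The form $\psi$ does not involve $r$. So each training point $x_i$ at the origin site satisfies $K(x_i,x)=\rho\chi(p)K(x_i,x^-)$. Every other training point satisfies $K(x_i,x)\le\rho^2$ and $K(x_i,x^-)\le\rho$. Since $F(x^-)\le-1$,
$$F(x)\le\rho\big(-\chi(p)+2\rho\,\tau^{-L}\big).$$
For small $\tau$ we have $\chi(p)\ge e^{-\mu/2}$ and $2e^{-1/(2\tau)}\tau^{-L}<1$. Hence $F(x)<0$.

Both conditions of Lemma 6 hold with $\gamma=0$ and $T=h$. □

## 6 Conclusion and Discussion

For classifiers, the additive law of Srebro and Ben-David survives when the margin term is replaced by the sample size that the best kernel actually needs. For kernels it does not. At constant accuracy and in the worst case, no use of the data improves on cutting it into disjoint blocks by more than logarithmic factors. This includes every form of cross-validation. The two tasks differ because a classifier benefits from the keys that happened to be sampled, while a kernel must be ready for those in the next sample.

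The lower bounds concern training on fresh data. They say nothing against selecting a kernel and refitting it on the same sample.

The quadratic dependence on $m$ relies on very small margins, and Theorem 1(c) shows that it must. The product of $m$ and the dimensionality is already present at polynomially small margins, by Theorems 2 and 3.

Several questions remain. Gaps of $\log m$ for combinations and $\log^2m$ for Gaussian widths separate our bounds. We have not determined the dependence on the accuracy, or the rate for soft-margin SVMs with a fixed trade-off parameter. Finally, Theorem 4 uses a dimension that grows with $m$, and we do not know whether a Gaussian width can be selected from $\tilde{\mathcal O}(m)$ examples in fixed dimension.
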